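# Computing the Integer Points of a Parametric Polyhedron: Vertices, Shadows and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be an $m\times d$ integer matrix of rank $d$, with entries bounded in absolute value by $L\ge 2$. We compute $d^{O(d)}m^d(\log L)^{d-1}$ expressions in $b$, each with $d$ unnested floors, whose values include, for every $b$, all vertices of the integer hull of $Ax\le b$. This eliminates a block of $d$ existential integer quantifiers from any Boolean combination of linear inequalities, in the language with floors. The running time is single exponential in $d$, and polynomial in the input length when $d$ is fixed. For fixed $d$ and $m\ge 2d$, the number of expressions is optimal up to a constant factor among expressions with boundedly many floors, even if only one integer point is requested. In time $(dm\log L)^{O(d^2)}$, we also compute a circuit of nonnegative combinations, minima and floors whose sign decides integer feasibility. Finally, for fixed $d\ge2$ and $m\ge d+2$, the best decision tree for a parametric integer program has worst-case depth $\Theta(\log\log L)$.

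## 1 Introduction

Dependence analysis, loop scheduling and Presburger arithmetic share a basic operation. Given a system $Ax\le b$ of $m$ inequalities in $d$ integer unknowns, one must describe the parameters $b$ for which it is solvable, and express a solution in terms of $b$. Over the reals there are two classical answers: try the $\binom md$ basic solutions, or apply Fourier–Motzkin elimination. Over the integers, the algorithm of P. Feautrier [13] and the Omega Test of W. Pugh [21] proceed by case distinctions.

In [16], R.-J. Jing and M. Moreno Maza turn the Omega Test into a decomposition of the integer points of a polyhedron. They have three motivations: quantifier elimination, parametric programming, and single exponential running time. Under an assumption on the input, their algorithm is exponential in $d$ and polynomial in $m$ and in the magnitude $L$ of the coefficients.

Two other lines of work need no such assumption. In [14], C. Haase, S. N. Krishna, K. Madnani, O. S. Mishra and G. Zetzsche eliminate an existential block in single exponential time; see also D. Chistikov, A. Mansutti and M. Starchak [5]. These procedures enumerate integers up to a power of $L$, so they are exponential in the bit size even for fixed $d$. The description of parametric integer hulls by F. Eisenbrand and T. Rothvoss [11] uses residue classes of $b$, and is not polynomial in $\log L$ either.

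In contrast, R. Kannan [18] and F. Eisenbrand and G. Shmonin [12] obtain polynomial time for fixed $d$. They partition the parameter space and attach to each part a few candidate solutions, obtained by rounding. The bound of [12, Theorem 4.1] on the number of parts is $O((m^{2d}\phi^{d-1})^{d\bar\omega})$, where $\phi$ is a bit size and $\bar\omega$ is a product of $d$ flatness constants. This is doubly exponential in $d$.

We obtain both advantages at once, and we determine how many candidates are needed. Let us illustrate the principle on the system

$$-x\le b_1,\qquad -55x+89y\le b_2 .$$

For $b=(-1,0)$, the real vertex is $v=(1,55/89)$, while the integer hull has the vertices

$$(1,0),\ (2,1),\ (5,3),\ (13,8),\ (34,21),\ (89,55).$$

Most of them are far from $v$. However, in the unimodular coordinates $(5x-8y,\,-3x+5y)$, the point $v$ becomes $(5/89,8/89)$ and the vertex $(13,8)$ becomes $(1,1)$. Hence this vertex is the value of

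$$\begin{pmatrix}5&8\\3&5\end{pmatrix}\begin{pmatrix}\lfloor(-5b_1-8b_2)/89\rfloor+1\\ \lfloor(-8b_1+5b_2)/89\rfloor+1\end{pmatrix}.$$

This is a general phenomenon. Every vertex of the integer hull lies within distance $2d^3$ of a basic solution, in a coordinate system taken from a short list *that does not depend on $b$*. In the original coordinates, the proximity bound of [7] is $d$ times the largest subdeterminant of $A$.

With respect to the above works, our contributions are the following.

1. We compute $d^{O(d)}m^d(\log L)^{d-1}$ expressions that yield all vertices of all the integer hulls (Theorem 1). They eliminate an existential block, with any number of free variables, provided floors are allowed in the output (Corollary 1).
2. We give an integer Fourier–Motzkin elimination without case distinctions. It outputs a circuit and runs in time $(dm\log L)^{O(d^2)}$ (Theorem 2). For fixed $d$, it yields a conjunction of polynomial size (Corollary 2).
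3. For fixed $d$ and $m$, we solve parametric integer programs with a bounded objective by decision trees of depth $O(\log\log L)$ (Theorem 3). Without preprocessing $A$, the algorithm of [10] uses $O(\phi)$ arithmetic operations on inputs of bit size $\phi$.
4. For fixed $d$, we prove that the count in item 1 is optimal for expressions with boundedly many floors when $m\ge2d$ (Theorem 4). The depth in item 3 is optimal when $d\ge2$ and $m\ge d+2$ (Theorem 5).

The proof of Theorem 1 starts from the reflection argument that A. Hayes and D. Larman [15] and W. Cook, M. Hartmann, R. Kannan and C. McDiarmid [8] use to count the vertices of a single integer hull. The bound of [8] has the same order as ours; the new point is that one explicit list serves all $b$. Theorems 2 and 3 recurse on flat directions, as in [12, 18]. Those papers use their partition to decide $\forall\exists$ sentences, and we do not improve the running time for that problem.

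## 2 Polyhedral Sets and Lattices

This section collects the known facts that we use. For polyhedra, we refer to A. Schrijver [22]. Logarithms are in base 2.

**Notation 1.** The matrix $A\in\mathbb Z^{m\times d}$ has rank $d$, rows $a_1,\dots,a_m$, and entries bounded in absolute value by $L\ge2$. We write $K_b=\{x\in\mathbb R^d: Ax\le b\}$ and $\rho=2d^3$. A *basis* is a set $B$ of $d$ row indices such that $\delta_B:=|\det A_B|\ne0$. The largest $\delta_B$ is denoted by $\Delta$, so that $\Delta\le(dL)^d$.

A matrix of smaller rank is reduced to this case by its column Hermite normal form, and the bound on $\Delta$ is preserved.

The *integer hull* of $K_b$ is the convex hull of $K_b\cap\mathbb Z^d$. If it is not empty, it is a polyhedron with at least one vertex. A linear or lexicographic optimum over $K_b\cap\mathbb Z^d$, when it exists, is attained at such a vertex.

**Duality.** We call a row vector $f$ *bounded* if $f=y^TA$ for some $y\ge0$. In this case, $h_f(b)$ denotes the minimum of $y^Tb$ over those $y\ge 0$ that satisfy $y^TA=f$ and are supported on a basis. If $K_b\neq\varnothing$, then $h_f(b)=\max_{K_b}fx$.

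Choose an integer generator $y$ of each extreme ray of the cone $\{y\ge0: y^TA=0\}$. Each of them has at most $d+1$ nonzero entries. Let $g_0(b)$ be the minimum of $0$ and of the numbers $y^Tb$. Then $K_b\ne\varnothing$ if and only if $g_0(b)\ge0$.

**Flatness.** The *width* of $f$ on a set $K$ is $\sup_K fx-\inf_K fx$. If a full-dimensional rational polyhedron in $\mathbb R^d$ has no integer point, then some nonzero integer row vector has width at most $d^2$ on it. This follows from [1] and John's theorem; see [12, Sect. 2] for unbounded polyhedra.

**Reduced bases.** Let $\|\cdot\|$ be a Euclidean norm on column vectors, with a rational Gram matrix. Let $\|\cdot\|^*$ be the dual norm on row vectors, and let $\mu$ be the least norm of a nonzero integer column vector. Let $F$ be a unimodular matrix whose rows form a Korkine–Zolotarev basis for $\|\cdot\|^*$. Then the first row of $F$ is a shortest nonzero integer row vector, and every row $f$ satisfies

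$$\|f\|^*\le d^{3/2}/\mu. \tag{1}$$

Indeed, $\|f\|^*$ is at most $\sqrt d$ times the last successive minimum [19], which is at most $d/\mu$ [1]. Such an $F$ can be computed in $d^{O(d)}$ times polynomially many bit operations [17].

## 3 Integer Solutions of Parametric Inequality Systems

### 3.1 Representing the Solutions

**Definition 1.** *A* term with $s$ floors *is a map $\xi:\mathbb R^m\to\mathbb R^d$ computed as follows. For $j=1,\dots,s$, the integer $z_j$ is the floor of a rational affine function of $b,z_1,\dots,z_{j-1}$. Then $\xi(b)$ is a rational affine function of $b,z_1,\dots,z_s$.*

*The term* solves *$b$ if $\xi(b)\in K_b\cap\mathbb Z^d$. A finite set of terms is an* elimination set *for $A$ if each $b\in\mathbb Z^m$ with $K_b\cap\mathbb Z^d\ne\varnothing$ is solved by one of its members.*

### 3.2 The Frames Procedure

**Notation 2.** For a basis $B$, let $\kappa_B$ be the least integer with $2^{\kappa_B}>\rho\,\delta_B$. For $k\in\mathbb Z^B$, a column vector $x$ and a row vector $f=\sum_{i\in B}\gamma_ia_i$, we define the dual pair of norms

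$$\|x\|_k^2=\sum_{i\in B}(2^{-k_i}a_ix)^2,\qquad (\|f\|^*_k)^2=\sum_{i\in B}(2^{k_i}\gamma_i)^2 .$$

A *frame* for $(B,k)$ is a unimodular matrix whose rows form a Korkine–Zolotarev basis for $\|\cdot\|_k^*$.

For every basis $B$, the procedure Frames$(A)$ performs two steps.

(S1) It lists the vectors $k\in\{0,\dots,\kappa_B\}^B$ whose least coordinate is $0$.

(S2) For each of them, it computes a frame $F$ and outputs $(B,F)$.

Adding a constant to all coordinates of $k$ only rescales the norms. Hence the output contains a frame for *every* $k\in\{0,\dots,\kappa_B\}^B$. The frames attached to $B$ depend only on $A_B$, and there are at most $d(\kappa_B+1)^{d-1}$ of them.

**Proposition 1.** *Let $b\in\mathbb R^m$ and let $x^*$ be a vertex of the integer hull of $K_b$. Then some pair $(B,F)$ of* Frames$(A)$ *satisfies*

$$\|Fx^*-FA_B^{-1}b_B\|_\infty\le\rho .$$

*Proof.* Define $\sigma_i=\lfloor b_i-a_ix^*\rfloor+1$, which is a positive integer. Let $x$ be a nonzero integer vector. If $|a_ix|<\sigma_i$ held for all $i$, then both $x^*+x$ and $x^*-x$ would be integer points of $K_b$. Since $x^*$ is a vertex, we deduce $\max_i|a_ix|/\sigma_i\ge1$.

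Choose a basis $B$ maximizing $\delta_B/\prod_{i\in B}\sigma_i$. By Cramer's rule, every row $a_j/\sigma_j$ is a combination of the rows $a_i/\sigma_i$, for $i\in B$, with coefficients in $[-1,1]$. Therefore

$$\sum_{i\in B}|a_ix|/\sigma_i\ge1\qquad\text{for all }x\in\mathbb Z^d\setminus\{0\}. \tag{2}$$

Applying (2) to the columns of the adjugate of $A_B$ gives $\sigma_i\le\delta_B$ for all $i\in B$. Thus the integers $k_i=\lfloor\log\sigma_i\rfloor$ lie in $[0,\kappa_B]$, and the output contains a frame $F$ for $(B,k)$.

By (2) and the Cauchy–Schwarz inequality, every nonzero integer vector satisfies $\|x\|_k\ge d^{-1/2}$. By (1), every row $f$ of $F$ then satisfies $\|f\|_k^*\le d^2$.

Let $v=A_B^{-1}b_B$. For $i\in B$ we have $0\le a_i(v-x^*)<\sigma_i<2^{k_i+1}$, so that $\|v-x^*\|_k\le2\sqrt d$. We conclude that $|f(v-x^*)|\le2d^{5/2}\le\rho$. □

The same list contains a flat direction for every nonempty $K_b$ without integer points. This is a variant of [12, Lemma 3.2], which we need in Sect. 4 and 5.

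**Proposition 2.** *Let $b\in\mathbb Z^m$. If $K_b$ is nonempty and has no integer point, then the first row of some frame in* Frames$(A)$ *has width at most $\rho$ on $K_b$.*

*Proof.* Let $b'=b+(\frac12,\dots,\frac12)^T$. The polyhedron $K'=K_{b'}$ is full-dimensional and has no integer point. Hence some nonzero integer row vector $f_0$ has width at most $d^2$ on $K'$.

By duality, there are a basis $B$ and numbers $y_i\ge0$ with $f_0=\sum_{i\in B}y_ia_i$ and $\max_{K'}f_0x=\sum_{i\in B}y_ib'_i$. Thus every $x\in K'$ satisfies $\sum_{i\in B}y_i(b_i'-a_ix)\le d^2$. For $i\in B$, define

$$\sigma_i=\sup_{K'}(b'_i-a_ix)\in[\tfrac12,\infty],\qquad k_i=\min(\kappa_B,\lfloor\log 2\sigma_i\rfloor).$$

Then $y_i2^{k_i}\le2d^2$, which gives $\|f_0\|_k^*\le2d^{5/2}$.

Let $f=\sum_{i\in B}\gamma_ia_i$ be the first row of the frame for $(B,k)$. It is no longer than $f_0$, so $\sum_i|\gamma_i|2^{k_i}\le\rho$. Each $\gamma_i$ is an integer multiple of $1/\delta_B$, hence $\gamma_i=0$ whenever $k_i=\kappa_B$. For the other indices, the width of $a_i$ on $K'$ is at most $\sigma_i<2^{k_i}$. Therefore $f$ has width at most $\rho$ on $K'\supseteq K_b$. □

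### 3.3 Vertices and Quantifier Elimination

Let $E(A)$ be the set of the terms

$$\xi(b)=F^{-1}\big(\lfloor FA_B^{-1}b_B\rfloor+w\big),\qquad (B,F)\in\mathsf{Frames}(A),\quad w\in\{-\rho,\dots,\rho\}^d,$$

where the floor is taken coordinatewise. These terms take integer values.

**Theorem 1.** *Let $A$ be as in Notation 1. For every $b\in\mathbb R^m$, each vertex of the integer hull of $K_b$ equals $\xi(b)$ for some $\xi\in E(A)$. In particular, $E(A)$ is an elimination set. It has at most*

$$N=d^{O(d)}\,m^d\,(\log L)^{d-1}$$

*members, and it can be computed in $N$ times polynomially many bit operations.*

*Proof.* Let $x^*$ be a vertex and let $(B,F)$ be given by Proposition 1. The vector $w=Fx^*-\lfloor FA_B^{-1}b_B\rfloor$ is integral, with coordinates in $[-\rho,\rho+1)$. This proves the first claim.

Each basis contributes at most $d(\kappa_B+1)^{d-1}(2\rho+1)^d$ terms, and $\kappa_B=O(d^2\log L)$. Each frame costs one basis reduction. □

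Thus, for every linear or lexicographic objective that has an optimum, the best feasible point among the $\xi(b)$ is optimal. The list does not depend on the objective.

**Corollary 1.** *Let $\varphi(x,p)$ be a Boolean combination of $m$ inequalities $a_ix\le t_i(p)$. Here the $a_i\in\mathbb Z^d$ have entries bounded by $L\ge2$, and the $t_i$ are integer-valued expressions in any number of parameters $p$. Then $\exists x\in\mathbb Z^d\ \varphi(x,p)$ is equivalent to a disjunction of $N=d^{O(d)}m^d(\log L)^{d-1}$ quantifier-free formulas with floors. It can be computed in time $N\,|\varphi|^{O(1)}$.*

*Proof.* After a unimodular change of variables, and after dropping unused variables, we may assume that the $a_i$ have rank $d$. Let $\hat Ax\le\hat b(p)$ be the list of the $2m$ inequalities $a_ix\le t_i(p)$ and $-a_ix\le-t_i(p)-1$. We claim that

$$\exists x\in\mathbb Z^d\ \varphi(x,p)\iff\bigvee_{\xi\in E(\hat A)}\varphi\big(\xi(\hat b(p)),p\big).$$

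The implication from right to left is clear. Conversely, let $x_0$ satisfy $\varphi$. Exactly one inequality of each pair holds at $x_0$. These $m$ inequalities form a system of rank $d$, all of whose integer solutions satisfy $\varphi$. By Theorem 1, one of these solutions is the value of a term attached to a basis $B$ of that system. The terms attached to $B$ involve only the rows in $B$, so this term belongs to $E(\hat A)$. □

*Remark 1.* A congruence or a floor involving $x$ can be removed from the input by quantifying one more variable, namely the quotient. Floors in the output cannot be replaced by congruences at polynomial cost. For $L$ prime, the formula $\exists x\,(0\le p-Lx<L/2)$ selects about half of the residues of $p$ modulo $L$, whereas a congruence singles out at most one.

## 4 Integer Shadows without Case Distinctions

### 4.1 The IntegerShadow Procedure: Specifications

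Corollary 1 produces a disjunction, as the Omega Test does. The real shadow, in contrast, is described by the single condition $g_0(b)\ge0$, where $g_0$ is built from nonnegative combinations and minima. We now allow floors as well.

**Definition 2.** *A* Gomory circuit *is a straight-line program in which each gate computes a linear combination of earlier values with nonnegative rational coefficients, a minimum of earlier values, or the floor of an earlier value. It is an* integer shadow *of $A$ if its output $g$ satisfies, for all $b\in\mathbb Z^m$,*

$$g(b)\ge0\iff K_b\cap\mathbb Z^d\ne\varnothing .$$

A Gomory circuit is nondecreasing in each input. The existence of integer shadows is due to C. Blair and R. Jeroslow [4]; see also [3]. Our concern is their size. The construction makes uniform in $b$ the cutting-plane proofs that W. Cook, C. Coullard and G. Turán [6] give for a single polyhedron.

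### 4.2 The Lift Procedure

The next lemma is a circuit form of the classical lifting of a cutting plane from a face [22, Chap. 23].

**Lemma 1.** *Given a Gomory circuit $g'$ with $m$ inputs and a vector $\alpha\in\mathbb Z^m$, one can compute a Gomory circuit $G$ and an integer $q\ge1$ such that*

$$G(b,u)=g'(b-u\alpha)+qu\qquad\text{for all }b\in\mathbb Z^m,\ u\in\mathbb Z .$$

*Proof.* For each input or gate $v$ of $g'$, we construct an integer $q_v\ge1$ and a gate computing $V=v(b-u\alpha)+q_vu$.

- For the $i$-th input, take $q_v=\max(1,\alpha_i)$ and $V=b_i+(q_v-\alpha_i)u$.
- For $v=\sum_jc_jv_j$, let $r=\sum_jc_jq_{v_j}$. Take $q_v=\lfloor r\rfloor+1$ and $V=\sum_jc_jV_j+(q_v-r)u$.
- For $v=\min_jv_j$, take $q_v=\max_jq_{v_j}$ and $V=\min_j\big(V_j+(q_v-q_{v_j})u\big)$.
- For $v=\lfloor v_1\rfloor$, take $q_v=q_{v_1}$ and $V=\lfloor V_1\rfloor$. This is correct because $q_vu$ is an integer.

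All the coefficients introduced are nonnegative. □

We denote the pair $(G,q)$ by Lift$(g',\alpha)$.

### 4.3 The IntegerShadow Procedure: Algorithm

**Algorithm 1** IntegerShadow$(A)$

1. If $d=0$, return $\min(b_1,\dots,b_m)$.
2. Let $\mathcal G:=\{g_0\}$.
3. For each $(B,F)\in\mathsf{Frames}(A)$ whose first row $f$ is such that both $f$ and $-f$ are bounded:
   - write $AF^{-1}=[\alpha\ \ A']$, where $\alpha$ is the first column;
   - let $g':=\mathsf{IntegerShadow}(A')$ and $(G,q):=\mathsf{Lift}(g',\alpha)$;
   - build the gates $u_0:=\lfloor h_f(b)\rfloor$ and $u_{j+1}:=\lfloor G(b,u_j)/q\rfloor$ for $0\le j\le\rho$;
   - add the gate $u_{\rho+1}+h_{-f}(b)$ to $\mathcal G$.
4. Return $\min\mathcal G$.

**Theorem 2.** *For $A$ as in Notation 1, Algorithm 1 returns an integer shadow of $A$, of depth $d^{O(d)}$, within $(dm\log L)^{O(d^2)}$ bit operations.*

*Proof.* We first prove correctness, by induction on $d$. For an integer $u$, the inequality $g'(b-u\alpha)\ge0$ holds exactly when $K_b$ has an integer point with $fx=u$.

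Suppose that $K_b$ has an integer point $x$. Then $g_0(b)\ge0$. Fix an iteration of Step 3 and let $t=fx$, so that $t\le u_0$. If $t\le u_j$, then monotonicity gives $G(b,u_j)\ge G(b,t)\ge qt$, and hence $t\le u_{j+1}$. It follows that $u_{\rho+1}+h_{-f}(b)\ge t-t=0$. Thus the output is nonnegative.

Suppose now that $K_b$ has no integer point. If $K_b=\varnothing$, then $g_0(b)<0$. Otherwise, Proposition 2 provides an iteration with $h_f(b)+h_{-f}(b)\le\rho$. We have $G(b,u)<qu$ for every integer $u$, hence $u_{j+1}\le u_j-1$ for all $j$. Therefore $u_{\rho+1}+h_{-f}(b)\le-1$, and the output is negative.

Next we bound the size. In Step (S1) some $k_i$ is zero, so the first row $f=\sum_j\gamma_ja_j$ of the frame satisfies $\|f\|_k^*\le\|a_i\|_k^*=1$. Thus $\sum_j|\gamma_j|\le\sqrt d$. Up to sign, a maximal minor of $A'$ is the determinant formed by $f$ and $d-1$ rows of $A$. It is therefore at most $\sqrt d\,\Delta$ in absolute value. Consequently $\kappa_B=O(d^2\log L)$ throughout the recursion, and each call has $(dm\log L)^{O(d)}$ iterations.

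The circuits $g_0$ and $h_{\pm f}$ have $(dm)^{O(d)}$ wires. Lifting multiplies the depth and the number of wires by a constant, and each iteration uses $\rho+1$ copies of $G$. Over $d$ levels, this gives depth $d^{O(d)}$ and $(dm\log L)^{O(d^2)}$ wires. Each lifting adds one argument to a linear combination, so no linear combination has more than $2d+1$ arguments.

It remains to bound the bit sizes. In Step (S2) we have $\mu\ge2^{-\kappa_B}$. By (1), passing from $A$ to $A'$ multiplies the bit size of the entries by $d^{O(1)}$. If $g'$ has depth $D$ and constants of at most $\beta$ bits, then lifting creates constants of $O((D+d)(\beta+\log d))$ bits, plus the bit size of $\alpha$. Over $d$ levels, all numbers have $d^{O(d^2)}\log L$ bits. □

**Corollary 2.** *Fix $d$. One can describe $\{b\in\mathbb Z^m: K_b\cap\mathbb Z^d\ne\varnothing\}$ in polynomial time by a conjunction of inequalities $\chi(b)\ge0$. Each $\chi$ is built from a bounded number of nonnegative combinations and floors.*

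*Proof.* Nonnegative combinations and floors distribute over minima. Unfold the circuit of Theorem 2 into a tree. Its value is the minimum of the expressions $\chi$ obtained by keeping one argument of each minimum. The depth and the fan-in of $\chi$ are bounded in terms of $d$, hence so is its number of nodes. Each $\chi$ is thus determined by boundedly many choices, each among polynomially many arguments. □

*Remark 2.* For $0\le i\le d$, evaluate an integer shadow of the first $i$ columns of $A$ at $b-\sum_{j>i}x_jAe_j$. We obtain one triangular system in the original variables, with floors and minima. It has the extensibility property required in [16]: an integer tuple $(x_{i+1},\dots,x_d)$ satisfying condition $i\ge1$ extends to one satisfying condition $i-1$.

## 5 Parametric Integer Programming

The output format of Feautrier's algorithm [13] is the following.

**Definition 3.** *In a* quasi-affine decision tree*, each inner node evaluates a rational affine function of $b$ and of the new parameters defined above it. The node either defines a new parameter as the floor of this value, or branches on whether the value is nonnegative. A leaf reports infeasibility, or returns a vector that is affine in all the parameters.*

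**Theorem 3.** *Fix $d$ and $m$. Let $A$ be as in Notation 1 with $L\ge4$, and let $c$ be a bounded integer row vector with entries bounded by $L$. One can compute in polynomial time a quasi-affine decision tree of depth $O(\log\log L)$ that, for every $b\in\mathbb Z^m$, returns a maximizer of $cx$ on $K_b\cap\mathbb Z^d$ or reports that this set is empty.*

*Proof.* We use induction on $d$. For $d=0$, we test $b\ge0$. Let $d\ge1$. If $c=0$, we replace it by a nonzero row of $A$. We may assume that $c$ is primitive.

For an integer $t$, let $K_{b,t}=\{x\in K_b:cx\ge t\}$. Its matrix $\tilde A$ is $A$ with the additional row $-c$, and its right-hand side is $\tilde b=(b,-t)$. Call $t$ *thin* if $K_{b,t}$ is empty, or if the first row $f$ of a frame of $\tilde A$ has width at most $\rho$ on it. By duality, $t$ is thin if and only if at least one of the following $n=(\log L)^{O(1)}$ inequalities holds.

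- The inequality $y^T\tilde b\le-1$, where $y$ is a vector defining $g_0$ for $\tilde A$. It certifies that $K_{b,t}$ is empty.
- The inequality $(y+y')^T\tilde b\le\rho$, where $y$ and $y'$ are vectors defining $h_f$ and $h_{-f}$. It certifies that the integer points of $K_{b,t}$ lie on the hyperplanes $fx=\lfloor y^T\tilde b\rfloor-i$, for $0\le i\le\rho$.

Write the $j$-th inequality as $p_j(b)\le e_jt$, with $p_j$ affine and $e_j\ge0$.

If $e_j=0$ and $p_j(b)\le0$ for some $j$, then the certificate does not use the last row, and it applies to $K_b$ itself.

Otherwise, note that large values of $t$ are thin, because $c$ is bounded. The least thin integer is therefore $t^*=\lceil\min_{e_j>0}p_j(b)/e_j\rceil$. By Proposition 2, the polyhedron $K_{b,t^*-1}$ contains an integer point. Hence a maximizer lies on the hyperplane $cx=t^*-1$ or in $K_{b,t^*}$, to which the certificate attaining the minimum applies.

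The relevant index $j$ is determined by the position of $b$ in an arrangement of $O(n^2)$ hyperplanes of $\mathbb R^m$. Since $m$ is fixed, this position is found by $O(\log n)$ linear tests after polynomial preprocessing [9].

At most $\rho+2$ hyperplanes remain to be searched. On each of them, a unimodular change of variables gives a problem in dimension $d-1$, with $m$ rows, a bounded objective, and entries bounded by $L^{O(1)}$. We run the corresponding trees in succession and compare their results. The total depth is $O(\log\log L)$, so the tree has $(\log L)^{O(1)}$ nodes and is built in polynomial time. □

## 6 Lower Bounds

I. Bárány, R. Howe and L. Lovász [2] show that an integer hull can have $\Omega((\log L)^{d-1})$ vertices. This does not bound elimination sets, which need to produce only one point for each $b$. We use a different argument.

### 6.1 A Family of Box Problems

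**Notation 3.** Let $L\ge2^{d+3}$, let $p$ be a prime in $(L/2,L]$, and let $n=\lfloor\log p\rfloor-d-1$. Thus $2^{n+d+1}\le p<2^{n+d+2}$. A *shape* is a vector $k\in\mathbb Z_{\ge0}^d$ with coordinate sum $n$, and its box is $Q_k=\prod_i\{0,\dots,2^{k_i}-1\}$. Given a lattice $\Lambda\subseteq\mathbb Z^d$, the shape is *good* if the points of $Q_k$ are distinct modulo $\Lambda$.

**Lemma 2.** *There are $r_2,\dots,r_d\in\{0,\dots,p-1\}$ such that at least half of the shapes are good for*

$$\Lambda=\{y\in\mathbb Z^d: y_1+r_2y_2+\dots+r_dy_d\equiv0\pmod p\}.$$

*Proof.* Choose the $r_i$ uniformly at random. A nonzero vector of $Q_k-Q_k$ belongs to $\Lambda$ with probability at most $1/p$. There are fewer than $2^{n+d}\le p/2$ such vectors. Hence each shape is good with probability at least $1/2$. □

We fix this lattice. It has index $p$, it contains $p\mathbb Z^d$, and it equals $M\mathbb Z^d$ for a matrix $M$ with entries bounded by $L$. We write systems and terms in the coordinates $y=Mx$.

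Let $T$ be a positive multiple of $p$. A *query* is a pair $(l,k)$ with $l\in\{0,\dots,T-1\}^d$ and $k$ good. It stands for the system $l\le y\le u$, where $u_i=l_i+2^{k_i}-1$. For each good shape, a fraction $2^n/p>2^{-d-2}$ of the queries is feasible.

### 6.2 The Size of Elimination Sets

**Lemma 3.** *Let $E$ be a set of terms in $(l,u)$, each with at most $s$ floors, which together solve at least half of the feasible queries. Then*

$$|E|\ge 2^{-s-d-4}\,12^{-d}\binom{n+d-1}{d-1}.$$

*Proof.* Give each solved query a colour. It consists of a term $\xi$ that solves the query, and of $s$ bits telling which floors of $\xi$ have an argument with fractional part below $1/2$.

If four parameter vectors of one colour satisfy $b^1+b^2=b^3+b^4$, then

$$\xi(b^1)+\xi(b^2)=\xi(b^3)+\xi(b^4). \tag{3}$$

Indeed, by induction on the floors, the four arguments of a floor satisfy the same additive relation. The corresponding signed sum of their fractional parts is an integer of absolute value less than $1$. It is thus zero, and the four floors satisfy the relation too.

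Fix a colour. Let $X_k$ be the set of all $l$ such that $(l,k)$ has this colour, and let $\theta_k=|X_k|/T^d$. We count the pairs $(l,l')\in X_k\times X_{k'}$. Write their solutions as $y=l+v$ and $y'=l'+v'$, with $v\in Q_k$ and $v'\in Q_{k'}$.

The sum $l+l'$ takes at most $(2T)^d$ values. By (3), it determines $y+y'$, and hence $v+v'$. This leaves at most

$$\prod_i2^{\min(k_i,k_i')}=2^{\,n-\|k-k'\|_1/2}$$

possibilities for $v$. Each $v$ determines $l$ modulo $\Lambda$, which leaves $T^d/p$ possibilities for $l$. Since $2^{n+d}\le p$, we obtain

$$\theta_k\theta_{k'}\le2^{-\|k-k'\|_1/2}.$$

Choose $k'$ with $\theta_{k'}$ maximal. Then $\theta_k\le2^{-\|k-k'\|_1/4}$ for all $k$, and so

$$\sum_k\theta_k\le\Big(\sum_{j\in\mathbb Z}2^{-|j|/4}\Big)^d\le12^d .$$

By the hypothesis and Lemma 2, the total of these sums over all colours is at least $2^{-d-4}\binom{n+d-1}{d-1}$. There are at most $2^s|E|$ colours, and the claim follows. □

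**Theorem 4.** *For every $d\ge1$ there is $c_d>0$ with the following property. For all $m\ge2d$ and $L\ge2^{d+3}$, there is a matrix $A$ as in Notation 1 such that every elimination set for $A$, whose terms have at most $s$ floors each, has at least*

$$c_d\,2^{-s}\,m^d(\log L)^{d-1}$$

*members.*

*Proof.* Let $r=\lfloor m/2d\rfloor$. Consider the system

$$l_{ij}\le y_i\le u_{ij}\qquad(1\le i\le d,\ 1\le j\le r).$$

We complete it to $m$ rows with zero rows, whose right-hand sides we set to $0$. Let $E$ be an elimination set for it.

For $J\in\{1,\dots,r\}^d$, a *$J$-query* is obtained as follows. The bounds $l_{i,J_i}$ and $u_{i,J_i}$ come from a query $(l,k)$. The other bounds are arbitrary integers $l_{ij}\in(-T,0]$ and $u_{ij}\in[2T,3T)$, and are therefore redundant. Let $V_J$ be the parameter subspace defined by $u_{i,J_i}=l_{i,J_i}$ for all $i$. For each shape, the $J$-queries form a cube of side $T$ in $V_J$, up to a translation independent of $T$.

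Each term $\xi$ differs by a bounded function from a linear map $\xi^0$. Say that $\xi$ *fits* $J$ if $\xi^0(b)=(l_{i,J_i})_i$ on $V_J$. No term fits two different tuples $J$ and $J'$. Indeed, suppose $J_i\ne J'_i$, and take the vector with $l_{i,J_i}=u_{i,J_i}=1$ and all other entries zero. It lies in $V_J\cap V_{J'}$, and the two prescribed values differ.

Suppose that $\xi$ does not fit $J$. On the $J$-queries that it solves, $\xi(b)-l$ is bounded independently of $T$. Hence these queries lie within bounded distance of a proper subspace of $V_J$, and they form a fraction $O(1/T)$ of all $J$-queries.

For large $T$, the terms that fit $J$ must therefore solve at least half of the feasible $J$-queries. By averaging, this remains true for some fixed values of the redundant bounds. After substituting these values, Lemma 3 applies to the terms that fit $J$. Summing over the $r^d$ tuples $J$ proves the theorem, since $r\ge m/4d$ and $n=\Omega_d(\log L)$. □

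The terms of Theorem 1 have $s=d$ floors. For fixed $d$, the least size of an elimination set made of such terms is therefore $\Theta(m^d(\log L)^{d-1})$ in the worst case.

### 6.3 The Depth of Decision Trees

The last proof uses the parity argument known as the midpoint lemma [20].

**Theorem 5.** *Let $d\ge2$, $m\ge d+2$ and $L\ge32$. There is a matrix $A$ as in Notation 1 such that every quasi-affine decision tree deciding whether $K_b\cap\mathbb Z^d\neq\varnothing$, for $b\in\mathbb Z^m$, has depth at least $\frac12\log\log L-O(1)$.*

*Proof.* It suffices to treat $d=2$ and $m=4$, since we can add the constraints $x_i\le0$ for $i>2$, and zero rows. With the lattice of Lemma 2, consider the system

$$-\beta_1\le y_1\le\beta_1,\qquad1\le y_2\le\beta_2 .$$

For a good shape $k$, the parameter $\beta^k=(2^{k_1}-1,2^{k_2}-1)$ is infeasible. Select at least $(n+1)/12$ good shapes whose first coordinates are congruent modulo $6$.

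We claim that the midpoint $\beta$ of two distinct selected parameters is feasible whenever it is integral. Indeed, $(\beta_1+1)(\beta_2+1)>2^{n+4}>p$. By the pigeonhole principle, $\Lambda$ contains a nonzero vector $y$ with $|y_1|\le\beta_1$ and $|y_2|\le\beta_2$. Since $\beta_1<p$, we have $y_2\ne0$. Thus $y$ or $-y$ is a solution.

Now consider a correct tree of depth $D$. Classify the selected parameters by the leaf that they reach, by their parities, and by the parities of the floors computed along the way. There are at most $4^{D+1}$ classes.

Suppose that two of them share a class. Their midpoint is integral, and so is the average of each pair of corresponding floors. By induction along the path, these averages are the floors computed at the midpoint, and every test has the same outcome. The tree then declares the midpoint infeasible, which is a contradiction. Hence $4^{D+1}\ge(n+1)/12$. □
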